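# The Minimax Sample Complexity of Stability Constrained Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many demonstrations does it take to imitate an expert whose closed loop is incrementally gain stable? For stability exponent $a$, horizon $T$ and $q$ policy parameters, Tu, Robey, Zhang and Matni proved that order $qT^{2a(1-1/a^2)}\varepsilon^{-2a}$ trajectories give imitation loss $\varepsilon$. We determine the answer up to constants. It is governed by $p=a-\alpha_0$, where $\alpha_0$ is the exponent on initial conditions in the stability inequality, assumed to hold near the equilibrium. The minimax sample complexity is $q/\varepsilon$ for $p<1$, $q\log T/\varepsilon$ for $p=1$, and $qT^{1-1/p}/\varepsilon$ for $p>1$. It is therefore always sublinear in $T$, and it is independent of $T$ for many systems that do not contract. The lower bound allows interaction with the expert. Stability constrained behavior cloning attains this rate on convex policy classes. On general classes it loses exactly a factor $\log T$ when $p\ge1$, as does every offline learner that returns a member of the class.

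## 1 Introduction

Imitation learning (IL) fits a feedback policy to trajectories of an expert. The fitted policy is then evaluated on its own trajectories, where small errors can compound [2]. One expects the stability of the closed loop to determine how much data is needed to control this effect.

Tu et al. [1] made this connection quantitative through *incremental gain stability* (IGS). Their main theorem states that behavior cloning under an IGS constraint (IGS-BC), run on $m$ trajectories, has closed-loop imitation loss of order at most
$$T^{1-1/a^2}\,(q/m)^{1/(2a)}. \tag{1.1}$$
The resulting sample complexity is independent of $T$ only for $a=1$, and sublinear in $T$ only for $a<1.281$. They prove a weaker bound for an interactive algorithm, IGS-CMILe, and leave open whether it has a provable advantage. They give no minimax lower bound.

We show that both exponents in (1.1) can be improved, and we find the optimal ones. Two observations drive the upper bound. First, the IGS inequality can be restarted along a trajectory, which forces faster decay than a single application reveals. Second, an interpolating policy is extremely accurate from most initial conditions. Error amplification only changes the accuracy required, and that accuracy enters through a logarithm.

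**Related Work.** Three lines of work are relevant.

*IL for continuous control:* Pfrommer et al. [3] obtain $\tilde O(1/m)$ bounds on the expert's distribution and transfer them to the closed loop by matching derivatives of the expert. Their sample complexity has an exponent in $1/\varepsilon$ that depends on the stability of the expert. Simchowitz et al. [4] prove exponential compounding when the dynamics are unknown, and note that known dynamics avoid it. Zhang et al. [5] prevent compounding under exponential stability by action chunking or noise injection. Cao and Xie [6] analyze quantized actions. We keep the setting of [1], with known dynamics and possibly polynomial convergence, for which we know of no improvement on (1.1).

*Fast rates and lower bounds:* Rates of order $1/m$ for deterministic experts are known for tabular problems [7] and finite policy classes [8]. Foster et al. [8] also show that interaction does not improve the worst case in their setting. Our lower bounds use the missing-mass argument of [7, 8]. The new ingredients are the IGS systems on which we run it and the mechanism that produces the factor $\log T$.

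*Learning from correct demonstrations:* Joshi et al. [9] give a weight-doubling algorithm for finite reward classes, and Dewasurendra [10] extends it to continuous classes by hedging over scales. Our Algorithm 1 and its potential argument come from these papers. Our contribution there is the reduction from closed-loop imitation.

**Contributions.** For the decay exponent $p$ defined in Section 3, put
$$H_T=\begin{cases}1,&p<1,\\ \log(eT),&p=1,\\ T^{1-1/p},&p>1,\end{cases}\qquad\qquad \lambda_T=\begin{cases}1,&p<1,\\ \log(eT),&p\ge1.\end{cases}\tag{1.2}$$
For $m\ge q\lambda_T$ we prove the following rates, with matching upper and lower bounds.

| Criterion | Learners allowed | Minimax rate | Attained by |
|---|---|---|---|
| Imitation loss | all, including interactive | $H_T\,q/m$ | Algorithm 1 |
| Imitation loss | offline, output in the class | $H_T\lambda_T\,q/m$ | IGS-BC |
| Trajectory discrepancy | all, including interactive | $H_T\lambda_T\,q/m$ | IGS-BC |
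| Either, convex class | all, including interactive | $H_T\,q/m$ | IGS-BC |

The upper bound in the last row uses the same algorithm and hypotheses as (1.1). The other rows drop the convexity assumed in [1].

## 2 Problem Statement

The dynamics $x_{t+1}=f(x_t,u_t)$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^d$, are known and satisfy $f(0,0)=0$. Policies are maps $\pi:\mathbb R^n\to\mathbb R^d$ with $\pi(0)=0$, and $x_t^\pi(\xi)$ is the closed-loop state from $x_0=\xi$. Fix a set $X\ni0$ and a radius $B_0\ge1$. Initial conditions follow an unknown law $\mathcal D$ on $X_0=\{\xi\in X:\|\xi\|\le B_0\}$. Norms are Euclidean, and all maps and selections are assumed measurable.

Following [1], define
$$\ell_{\pi'}(\xi;\pi_1,\pi_2)=\sum_{t=0}^{T-1}\big\|(\pi_1-\pi_2)(x_t^{\pi'}(\xi))\big\|,\qquad \mathsf{disc}(\xi;\pi_1,\pi_2)=\sum_{t=1}^{T}\|x_t^{\pi_1}(\xi)-x_t^{\pi_2}(\xi)\|.$$
For an expert $\pi_\star$, the *imitation loss* and *trajectory discrepancy* of $\pi$ are
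$$\mathsf{Loss}(\pi)=\mathbb E_{\xi\sim\mathcal D}\,\ell_\pi(\xi;\pi,\pi_\star),\qquad \mathsf{Disc}(\pi)=\mathbb E_{\xi\sim\mathcal D}\,\mathsf{disc}(\xi;\pi,\pi_\star).$$
For a randomized or history-dependent controller, we replace $\pi(x_t)$ by the input played and average over its randomness.

A learner has $m$ episodes of length $T$, started at independent $\xi_1,\dots,\xi_m\sim\mathcal D$. An *offline* learner sees the expert's states and actions. An *interactive* learner sees the expert's action at each visited state and then applies any input it chooses. A learner is *proper* if it returns a member of the policy class. The expert is unavailable at test time.

## 3 Incremental Gain Stability

Fix $a,b,\zeta,\gamma\ge1$ and $\alpha_0>0$, and write $\phi(s)=\min\{s,s^a\}$.

**Definition 3.1 (IGS [1]).** A policy $\pi$ belongs to $\mathcal S$ if the following holds for all $\xi,\xi'\in X$, all inputs $e_t\in\mathbb R^d$ and all $T'\ge0$. With $x_0=\xi$ and $x_{t+1}=f(x_t,\pi(x_t)+e_t)$,
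$$\sum_{t=0}^{T'}\phi\big(\|x_t-x_t^\pi(\xi')\|\big)\le\zeta\|\xi-\xi'\|^{\alpha_0}+\gamma\sum_{t=0}^{T'-1}\max\{\|e_t\|,\|e_t\|^b\}.\tag{3.1}$$

If $a=1$, we set the *decay exponent* to $p=0$. If $a>1$, we set
$$p=\begin{cases}a-\alpha_0,&\text{if $X$ contains a closed ball of radius $r_X\in(0,1]$ about $0$},\\ a,&\text{otherwise}.\end{cases}$$
In the first case the $t=0$ term of (3.1) forces $p\ge0$. This is the usual case: the Lyapunov criterion of [1, Proposition 3.3] gives (3.1) on $X=\mathbb R^n$ with $1\le\alpha_0\le a$. We include the second case so that our upper bounds cover every problem allowed in [1].

Put $R=\zeta B_0^{\alpha_0}$. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $a,\alpha_0,\zeta,\gamma,B_0,r_X$.

**Proposition 3.2 (Total size of a trajectory).** There is $M$ with $1\le M\lesssim H_T$ such that, for all $\pi\in\mathcal S$ and $\xi\in X_0$,
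$$\sup_t\|x_t^\pi(\xi)\|\le R,\qquad \sum_{t=0}^T\|x_t^\pi(\xi)\|\le M.\tag{3.2}$$

The corresponding bound in [1] is of order $T^{1-1/a}$. The restart argument behind (3.2) is a discrete relative of the integral inequalities used to prove energy decay [11].

**Proposition 3.3 (Amplification saturates).** Let $\Lambda=1$ if $p<1$, and $\Lambda=T^a$ otherwise. There is $\kappa=\kappa(a,p)\in(0,1]$ such that, for all $\pi,\pi_\star\in\mathcal S$ and $\xi\in X_0$,
$$\mathsf{disc}(\xi;\pi,\pi_\star)\lesssim H_T\min\big\{1,\ (\Lambda\,\ell_{\pi_\star}(\xi;\pi,\pi_\star))^\kappa\big\}.$$

Both propositions are proved in Appendix A.

### 3.1 Examples

Contracting systems have $a=1$ [1, Proposition 3.4], so $H_T=\lambda_T=1$. For small $\eta>0$, the system
$$x_{t+1}=x_t-\eta x_t\frac{|x_t|^p}{1+|x_t|^p}+\eta u_t\tag{3.3}$$
is IGS on $\mathbb R$ with $a=1+p$ and $\alpha_0=1$ [1, Proposition 3.5]. Its parameter $p$ is therefore our decay exponent. It converges only polynomially, yet $H_T=\lambda_T=1$ for every $p<1$.

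## 4 Algorithms and Theoretical Results

**Assumption 4.1 (Regularity).** The policy class is $\Pi=\{\pi_\theta:\theta\in\mathbb R^q,\ \|\theta\|\le1\}$. There is $L\ge1$ such that, whenever $\|x\|,\|y\|\le R$,
$$\|(\pi_\theta-\pi_{\theta'})(x)-(\pi_\theta-\pi_{\theta'})(y)\|\le L\|\theta-\theta'\|\,\|x-y\|.\tag{4.1}$$

After rescaling $\theta$, the smooth classes of [1] satisfy (4.1) with $L=B_\theta L_{\partial^2\pi}$ in their notation. We write $L_\Delta\le2L$ for the least common Lipschitz constant of the differences $\pi_\theta-\pi_{\theta'}$ on the ball of radius $R$.

**Assumption 4.2 (Stable expert).** The expert satisfies $\pi_\star\in\Pi\cap\mathcal S$.

**IGS-constrained behavior cloning.** IGS-BC minimizes $\sum_i\ell_{\pi_\star}(\xi_i;\pi,\pi_\star)$ over $\pi\in\Pi\cap\mathcal S$. The minimum is zero, and our result holds for every minimizer $\hat\pi$.

**Theorem 4.3 (IGS-BC).** Let Assumptions 4.1 and 4.2 hold, and let $m\ge1$ and $\delta\in(0,1)$.

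(a) With probability at least $1-\delta$,
$$\frac{\mathsf{Loss}(\hat\pi)}{L}+\mathsf{Disc}(\hat\pi)\lesssim H_T\,\frac{q(\lambda_T+\log L)+\log(1/\delta)}{m}.$$

(b) If $\Pi$ is convex, then with probability at least $1-\delta$,
$$\mathsf{Loss}(\hat\pi)\le2L_\Delta M\,\frac{q+\log(1/\delta)}{m},\qquad \mathsf{Disc}(\hat\pi)\le4M\,\frac{q+\log(1/\delta)}{m}.$$

Unlike [1, Theorem 4.3], this requires no minimum sample size and allows any $b\ge1$. For an expert with closed loop (3.3) and a convex class, the numbers of trajectories sufficient for loss $\varepsilon$ compare as follows.

| $p$ | From (1.1) | From Theorem 4.3(b) |
|---|---|---|
| $1/2$ | $qT^{5/3}\varepsilon^{-3}$ | $q/\varepsilon$ |
| $1$ | $qT^{3}\varepsilon^{-4}$ | $q\log(eT)/\varepsilon$ |
| $2$ | $qT^{16/3}\varepsilon^{-6}$ | $q\sqrt T/\varepsilon$ |

**Removing the logarithm.** For a general class, we let the learner choose its policy after seeing the initial condition. Define
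$$g_\nu(\xi,\pi)=\ell_\pi(\xi;\pi,\pi_\nu),$$
which is the loss $\pi$ would incur if the expert's parameter were $\nu$. Changing $\nu$ does not change the trajectory on which this loss is evaluated, so $g_\nu$ is Lipschitz in $\nu$ with no amplification through the dynamics. Each demonstration has zero loss under the true parameter. We can therefore apply the multiscale hedging of [10], treating trajectories as answers.

> **Algorithm 1 (Multiscale hedging over policies).**
>
> *Input:* $m$ expert trajectories and a set $\mathcal P\subseteq\Pi$ whose members satisfy (3.2) on $X_0$.
>
> 1. Put $D=2LM$, $J=\lceil\log_2(2m)\rceil$ and $\varepsilon_j=2^{-j}D$. For $1\le j\le J$, take a $2^{1-j}$-net $\mathcal N_j$ in the parameter ball with $|\mathcal N_j|\le2^{(j+1)q}$. Give each of its points weight $1/|\mathcal N_j|$.
> 2. For $k=1,\dots,m$:
>    - Let $\mu_j$ be the normalized weights on $\mathcal N_j$. For each $\xi$, let $\pi_{k,\xi}$ minimize over $\pi\in\mathcal P$ the score
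>    $$V_k(\xi,\pi)=\sum_{j=1}^J\varepsilon_j\,\mu_j\{\nu:g_\nu(\xi,\pi)>\varepsilon_j\}.$$
>    - For each $j$ and $\nu\in\mathcal N_j$, set the weight to zero if $g_\nu(\xi_k,\pi_\star)>\varepsilon_j$. Otherwise, double it if $g_\nu(\xi_k,\pi_{k,\xi_k})>\varepsilon_j$.
> 3. Return the controller $\hat\pi$ that observes $\xi$, draws $k$ uniformly from $\{1,\dots,m\}$, and runs $\pi_{k,\xi}$ for the whole episode.

The score takes finitely many values, so a minimizer exists. The quantity $g_\nu(\xi_k,\pi_\star)$ is computed from the $k$th demonstration.

**Theorem 4.4.** Let Assumption 4.1 hold and let $\pi_\star\in\mathcal P$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathsf{Loss}(\hat\pi)\le LM\,\frac{28q+4\log(1/\delta)}{m}.$$

Taking $\mathcal P=\Pi\cap\mathcal S$ gives the rate $H_Tq/m$, and every episode is run by an IGS policy. The proof uses only (3.2) and (4.1), for any values of $R$ and $M$. Thus the theorem also applies to experts that are not incrementally stable. Theorems 4.3 and 4.4 are proved in Appendix B.

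### 4.1 Optimality of the Rates

**Theorem 4.5 (Lower bounds).** Fix $1\le\alpha_0\le a$. There is $C_0=C_0(a,\alpha_0)$ such that the following holds for all $q\ge2$ and $T,m\ge1$. For each item below, there are dynamics $f$ and a smooth class $\Pi\subseteq\mathcal S$ satisfying Assumption 4.1, with
$$X=\mathbb R^n,\qquad n\lesssim q\lambda_T,\qquad B_0=b=1,\qquad L=8,\qquad \zeta=\gamma=C_0.$$
For every learner of the stated kind, some $\pi_\star\in\Pi$ and some $\mathcal D$ make the stated inequality hold with probability at least $1/14$.

(a) Interactive learners: $\min\{\mathsf{Loss},\mathsf{Disc}\}\gtrsim H_T\min\{1,q/m\}$.

(b) Interactive learners: $\mathsf{Disc}\gtrsim H_T\min\{1,q\lambda_T/m\}$.

(c) Proper offline learners: $\mathsf{Loss}\gtrsim H_T\min\{1,q\lambda_T/m\}$.

Item (a) also holds for a convex class, with $L_\Delta=2$ in place of $L=8$.

The proof is in Appendix C, where we also extend (a) to $\alpha_0<1$ and to the case $p=a$. The logarithm in (b) and (c) arises because $q$ parameters hold order $q\log T$ bits at resolution $T^{-1/(2p)}$. An input error of that size can change the trajectory by order $H_T$ in total.

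**Comparing IGS-BC and interactive algorithms.** In the convex instance every mixture of policies is IGS. The stability constraints of IGS-CMILe are then vacuous, and it is an interactive learner in our sense. By Theorems 4.3(b) and 4.5(a), neither IGS-CMILe nor DAgger improves on the worst-case rate of IGS-BC over convex classes with a given $L_\Delta$. This answers the question of [1] negatively in the minimax sense.

Interaction can still help a proper learner on particular problems. On the instances used for (c), one interactive episode gives $\mathsf{Loss}\le q/m$ (Remark C.4). When $m\ge q\lambda_T$, IGS-BC is worse there by a factor of order at least $H_T\lambda_T$.

## 5 Conclusions and Future Work

The cost of imitating an IGS expert is linear in $q/\varepsilon$, and its dependence on the horizon changes at $a=1+\alpha_0$. As in [1], our results assume exact expert labels and do not address computation. The fast rates rely on exact labels, and the optimal horizon dependence under label noise remains open. It would also be useful to know whether the lower bounds persist in a fixed state dimension.

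## Appendix A. Incremental Gain Stability Proofs

### A.1 Proof of Proposition 3.2

Write $x_t=x_t^\pi(\xi)$. Comparing with the zero trajectory in (3.1) gives $\sum_{t\ge0}\phi(\|x_t\|)\le R$. Since $R\ge1$, this yields $\|x_t\|\le R$, and it proves the proposition when $a=1$.

Let $a>1$ and put $s_t=\min\{1,\|x_t\|\}$. Then $\|x_t\|\le Rs_t$ and $s_t^a\le\phi(\|x_t\|)$. We claim that for some $K\lesssim1$,
$$\sum_{k\ge t}s_k^a\le Ks_t^{a-p}\qquad\text{whenever }s_t>0.\tag{A.1}$$
If $p=a$, take $K=R$. Otherwise $a-p=\alpha_0$, and we take $K=Rr_X^{-\alpha_0}\ge\zeta$. When $\|x_t\|\le r_X$, the state $x_t$ lies in $X$, and (3.1) started from $(x_t,0)$ bounds the sum by $\zeta s_t^{\alpha_0}$. When $\|x_t\|>r_X$, we have $s_t\ge r_X$, and the sum is at most $R\le Ks_t^{\alpha_0}$. This proves (A.1).

For $j\ge0$, let $n_j$ count the times at which $2^{-j-1}<s_t\le2^{-j}$. Applying (A.1) at the first such time gives $n_j2^{-(j+1)a}\le K2^{-j(a-p)}$. Hence
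$$n_j\le2^aK\,2^{jp}.$$

If $p<1$, put $\beta=(1+p)/2\in(p,1)$. Then
$$\sum_{t\ge0}s_t\le\sum_{t\ge0}s_t^\beta\le2^aK\sum_{j\ge0}2^{-j(\beta-p)}\lesssim1.\tag{A.2}$$
If $p\ge1$, put $j_0=\lceil p^{-1}\log_2T\rceil$. Then
$$\sum_{t=0}^Ts_t\le(T+1)2^{-j_0}+2^aK\sum_{j<j_0}2^{j(p-1)}\lesssim H_T.$$
Multiplying by $R$ completes the proof. ∎

### A.2 Proof of Proposition 3.3

Put $E=\ell_{\pi_\star}(\xi;\pi,\pi_\star)$ and $d_t=\|x_t^\pi(\xi)-x_t^{\pi_\star}(\xi)\|$. By (3.2), $\sum_{t\le T}d_t\le2M\lesssim H_T$. It remains to show $\sum_{t\le T}d_t\lesssim(\Lambda E)^\kappa$ when $E<1$.

The expert's trajectory is the trajectory of $\pi$ driven by the inputs $e_t=(\pi_\star-\pi)(x_t^{\pi_\star}(\xi))$. Each has norm below one for $t<T$, so (3.1) gives
$$\sum_{t\le T}\phi(d_t)\le\gamma E.$$
If $a=1$, this is the claim with $\kappa=1$. Otherwise it implies $d_t\le\gamma E^{1/a}$ for $t\le T$.

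If $p\ge1$, summing over $1\le t\le T$ gives $\gamma(\Lambda E)^{1/a}$, so we take $\kappa=1/a$. If $p<1$, then with $\beta$ as in (A.2),
$$d_t\le(\gamma E^{1/a})^{1-\beta}\big(\|x_t^\pi(\xi)\|^\beta+\|x_t^{\pi_\star}(\xi)\|^\beta\big).$$
Summing and applying (A.2) to both trajectories gives the claim with $\kappa=(1-\beta)/a$. ∎

## Appendix B. Proofs of Theorems 4.3 and 4.4

Since policies vanish at zero, (3.2) and (4.1) give
$$\ell_\pi(\xi;\pi_\theta,\pi_{\theta'})\le\min\{LM\|\theta-\theta'\|,\ L_\Delta M\}\tag{B.1}$$
for every $\pi$ satisfying (3.2). We also use the standard fact that the unit ball of $\mathbb R^q$ contains an $r$-net of size at most $(1+2/r)^q$.

### B.1 Probabilistic Toolbox

**Proposition B.1.** Let $Z_1,\dots,Z_m\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$, and put $\bar Z_k=\mathbb E[Z_k\mid\mathcal F_{k-1}]$. With probability at least $1-\delta$,
$$\sum_k\bar Z_k\le2\sum_kZ_k+2\log(1/\delta).$$

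*Proof.* Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb E[e^{-Z_k}\mid\mathcal F_{k-1}]\le e^{-\bar Z_k/2}$. Thus $\mathbb E\exp\sum_k(\bar Z_k/2-Z_k)\le1$. Apply Markov's inequality. ∎

The next result applies the classical union bound for consistent hypotheses at every dyadic scale.

**Proposition B.2.** Let $h_\theta(\xi)\ge0$ be $A$-Lipschitz in $\theta$ on the unit ball, with $A\ge1$, and let $\kappa\in(0,1]$. With probability at least $1-\delta$, every $\theta$ with $h_\theta(\xi_1)=\dots=h_\theta(\xi_m)=0$ satisfies
$$\mathbb E_\xi\min\{1,h_\theta(\xi)^\kappa\}\le C_\kappa\,\frac{q\log(eA)+\log(1/\delta)}{m},$$
where $C_\kappa$ depends only on $\kappa$.

*Proof.* For $j\ge0$, take a net of radius $2^{-j-1}/A$ and size at most $(5\cdot2^jA)^q$. Put
$$\rho_j=\frac{q\log(5\cdot2^jA)+\log(2^{j+1}/\delta)}{m}.$$
If a net point $\nu$ has $\mathbb P_\xi(h_\nu>2^{-j-1})>\rho_j$, then the probability that $h_\nu\le2^{-j-1}$ on the whole sample is at most $e^{-m\rho_j}$. A union bound over all net points and scales excludes these events, with total failure probability at most $\delta$.

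Now let $h_\theta$ vanish on the sample, and let $\nu$ be the nearest net point at scale $j$. Then $h_\nu\le2^{-j-1}$ on the sample, so
$$\mathbb P_\xi(h_\theta>2^{-j})\le\mathbb P_\xi(h_\nu>2^{-j-1})\le\rho_j.$$
Finally, $\min\{1,h^\kappa\}\le2\sum_{j\ge0}2^{-j\kappa}\mathbf 1\{h>2^{-j}\}$ for $h\ge0$. The expectation is therefore at most $2\sum_j2^{-j\kappa}\rho_j$, which gives the claim. ∎

### B.2 Proof of Theorem 4.3

**Part (a).** Put $E_\theta(\xi)=\ell_{\pi_\star}(\xi;\pi_\theta,\pi_\star)$. By (B.1), $h_\theta=\Lambda E_\theta$ is $A$-Lipschitz with $A=\Lambda LM$, and
$$\log(eA)\lesssim\lambda_T+\log L.$$
For the output of IGS-BC, $h_\theta$ vanishes on the sample. Propositions 3.3 and B.2 then give the bound on $\mathsf{Disc}$.

For $\pi_\theta\in\mathcal S$, both trajectories stay in the ball of radius $R$, so
$$\ell_{\pi_\theta}(\xi;\pi_\theta,\pi_\star)\le E_\theta(\xi)+2L\,\mathsf{disc}(\xi;\pi_\theta,\pi_\star).$$
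Since $E_\theta\le2LM$, we also have
$$E_\theta\le2LM\min\{1,E_\theta\}\le2LM\min\{1,h_\theta^\kappa\}.$$
The bound on $\mathsf{Loss}$ follows on the same event.

**Part (b).** We count dimensions, in the spirit of scenario bounds [12]. Restrict all policies to the ball of radius $R$ and use the supremum norm. By (4.1), the covering numbers of $\Pi$ are $O(r^{-q})$ as $r\to0$. A convex set of affine dimension greater than $q$ contains a $(q+1)$-dimensional simplex, whose covering numbers grow like $r^{-q-1}$. Hence
$$W_0=\operatorname{span}(\Pi-\pi_\star)$$
has dimension at most $q$.

Let $W_k\subseteq W_0$ consist of the functions vanishing at $x_t^{\pi_\star}(\xi_i)$ for all $t<T$ and $i\le k$. Let $\rho_k$ be the probability, over a fresh $\xi$, that some element of $W_k$ is nonzero at $x_t^{\pi_\star}(\xi)$ for some $t<T$. The sequence $\rho_k$ is nonincreasing.

The indicators $Z_k=\mathbf 1\{W_k\ne W_{k-1}\}$ have conditional means $\rho_{k-1}$ and sum to at most $q$. Proposition B.1 gives
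$$m\rho_m\le2q+2\log(1/\delta).$$
Since $\hat\pi-\pi_\star\in W_m$, induction on $t$ shows that $\hat\pi$ reproduces the expert's states and actions outside a set of probability $\rho_m$. On that set the loss is at most $L_\Delta M$ and the discrepancy is at most $2M$. ∎

### B.3 Proof of Theorem 4.4

We give the potential argument of [9, 10] in our notation. Write $\pi_\star=\pi_{\theta_\star}$, and let $\nu_j\in\mathcal N_j$ be nearest to $\theta_\star$. By (B.1),
$$|g_{\nu_j}(\xi,\pi)-g_{\theta_\star}(\xi,\pi)|\le\varepsilon_j\qquad(\pi\in\mathcal P,\ \xi\in X_0).\tag{B.2}$$
Since $g_{\theta_\star}(\xi,\pi_\star)=0$, the weight of $\nu_j$ is never set to zero. In particular, the total weight $\Omega_j$ on $\mathcal N_j$ stays positive.

In round $k$, the weight of $\nu\in\mathcal N_j$ is multiplied by at most
$$1+\mathbf 1\{g_\nu(\xi_k,\pi_{k,\xi_k})>\varepsilon_j\}-\mathbf 1\{g_\nu(\xi_k,\pi_\star)>\varepsilon_j\}.$$
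Using $\log(1+s)\le s$, the potential $\sum_j\varepsilon_j\log\Omega_j$ changes by at most
$$V_k(\xi_k,\pi_{k,\xi_k})-V_k(\xi_k,\pi_\star).$$
This is nonpositive because $\pi_\star\in\mathcal P$. The potential starts at zero and so remains nonpositive.

Put $Z_k=g_{\theta_\star}(\xi_k,\pi_{k,\xi_k})\in[0,D]$ and $K_j=\#\{k:Z_k>2\varepsilon_j\}$. By (B.2), the weight of $\nu_j$ doubles at least $K_j$ times. At the end, $\Omega_j\ge2^{K_j}/|\mathcal N_j|$, and therefore
$$\sum_j\varepsilon_jK_j\le\sum_j\varepsilon_j\log_2|\mathcal N_j|\le qD\sum_{j\ge1}(j+1)2^{-j}=3qD.$$
Every $z\in[0,D]$ satisfies $z\le2\varepsilon_J+2\sum_{j\le J}\varepsilon_j\mathbf 1\{z>2\varepsilon_j\}$. Hence
$$\sum_kZ_k\le2m\varepsilon_J+6qD\le7qD.$$

The map $\xi\mapsto\pi_{k,\xi}$ depends only on the first $k-1$ demonstrations, so $\mathsf{Loss}(\hat\pi)=\frac1m\sum_k\mathbb E[Z_k\mid\xi_1,\dots,\xi_{k-1}]$. Proposition B.1, applied to $Z_k/D$, bounds this by $D(14q+2\log(1/\delta))/m$. Substitute $D=2LM$. ∎

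## Appendix C. Proof of Theorem 4.5

Here $p=a-\alpha_0$, and hidden constants depend only on $a$ and $\alpha_0$.

### C.1 A Family of IGS Systems

Define $G:\mathbb R^k\to\mathbb R^k$ by $G=0$ if $p<1$, and by $G(z)=z(1+\|z\|^p)^{-1/p}$ if $p\ge1$. In the second case the iterates are
$$G^t(z)=z\,(1+t\|z\|^p)^{-1/p}.\tag{C.1}$$
For $\iota\in\{0,1\}$, consider states $(w,z,y)\in(\mathbb R^k)^3$, inputs $(u,v)\in(\mathbb R^k)^2$ and dynamics
$$w_{t+1}=0,\qquad z_{t+1}=G(z_t+\iota u_t),\qquad y_{t+1}=v_t.\tag{C.2}$$

**Proposition C.1.** There is $C_0(a,\alpha_0)$ such that every policy $(u,v)=(Aw,Bz)$ with operator norms $\|A\|,\|B\|\le1$ satisfies (3.1) for (C.2), with $X=\mathbb R^{3k}$, $b=1$ and $\zeta=\gamma=C_0$.

*Proof.* We first find a function $\psi$ with $0\le\psi(r)\le r$ and a constant $c_1>0$ such that
$$\|G(z)-G(z')\|\le\psi(\|z-z'\|),\qquad \psi(r)^{\alpha_0}\le r^{\alpha_0}-c_1r^a\quad(0\le r\le2).\tag{C.3}$$
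For $p<1$, take $\psi=0$ and $c_1=2^{-p}$.

For $p\ge1$, let $\rho(s)=(1+s^p)^{-1/p}$. Suppose $s=\|z\|\ge s'=\|z'\|$, and put $r=\|z-z'\|\le2s$. Since $s\rho(s)$ increases and $\rho$ decreases,
$$0\le s\rho(s)-s'\rho(s')\le\rho(s)(s-s').$$
It follows that
$$\|G(z)-G(z')\|^2=\big(s\rho(s)-s'\rho(s')\big)^2+2\rho(s)\rho(s')\big(ss'-\langle z,z'\rangle\big)\le\rho(s)r^2\le\rho(r/2)r^2.$$
Take $\psi(r)=r\sqrt{\rho(r/2)}$. Convexity of $x\mapsto(1+x)^{-\alpha_0/(2p)}$ on $[0,1]$ gives (C.3) with $c_1=2^{-p}(1-2^{-\alpha_0/(2p)})$.

Now let $\Delta_t$ be the difference of the two trajectories in (3.1), and let $r_t$ be the norm of its $z$ component. The map $G$ is 1-Lipschitz and takes values in the unit ball, and $w_t=0$ for $t\ge1$. Therefore
$$r_1\le2\|\Delta_0\|+\|e_0\|,\qquad r_t\le2,\qquad r_{t+1}\le\psi(r_t)+\|e_t\|\qquad(t\ge1).$$
If $0\le r\le\min\{2,r'+h\}$ with $r',h\ge0$, the mean value theorem gives $r^{\alpha_0}\le(r')^{\alpha_0}+C_1h$, where $C_1=\alpha_02^{\alpha_0-1}$. Thus
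$$r_1^{\alpha_0}\le(2\|\Delta_0\|)^{\alpha_0}+C_1\|e_0\|,\qquad r_{t+1}^{\alpha_0}\le r_t^{\alpha_0}-c_1r_t^a+C_1\|e_t\|\quad(t\ge1).$$
Telescoping, and using $c_1r_{T'}^a\le r_{T'}^{\alpha_0}$ for the last term, gives
$$c_1\sum_{t=1}^{T'}r_t^a\le(2\|\Delta_0\|)^{\alpha_0}+C_1\sum_{t<T'}\|e_t\|.$$

For $t\ge1$ we have $\|\Delta_t\|\le r_t+r_{t-1}+\|e_{t-1}\|$, so
$$\phi(\|\Delta_t\|)\le3^a\big(\phi(r_t)+\phi(r_{t-1})+\|e_{t-1}\|\big).$$
Summing, with $\phi(r_t)\le r_t^a$ and $\phi(r_0)\le\phi(\|\Delta_0\|)\le\|\Delta_0\|^{\alpha_0}$, proves (3.1). ∎

### C.2 Encoding and Missing Mass

**Proposition C.2.** Let $l\ge1$ be an integer, $0<\eta\le1/4$ and $N=\lfloor l\log_2(1/(2\eta))\rfloor$. There is a smooth map $F:\mathbb R^l\to[-1,1]^N$ with $\|\nabla F_i\|\le2/\eta$ that takes every value in $\{\pm1\}^N$ on the unit ball.

*Proof.* A maximal $2\eta$-separated subset of the unit ball is a $2\eta$-cover. By volume it has at least $(2\eta)^{-l}\ge2^N$ points. Label $2^N$ of them $\theta_\sigma$, for $\sigma\in\{\pm1\}^N$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals one near zero, vanishes on $[1,\infty)$ and has $|\chi'|\le2$. Put
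$$F(\theta)=\sum_\sigma\chi(\|\theta-\theta_\sigma\|/\eta)\,\sigma.$$
At most one term is nonzero at any point, which gives the stated bounds. ∎

In each instance below, $\mathcal D$ gives mass $\mu=\min\{1/N,1/(2m)\}$ to each of $N$ unit vectors $\xi^{(1)},\dots,\xi^{(N)}$, and the remaining mass to zero. Call $i$ *unseen* if no training episode starts at $\xi^{(i)}$. We draw the instance at random. A failure probability proved for the random instance then holds for some fixed one.

**Proposition C.3.** Let $Q_i\ge0$ be random variables with $\mathbb P(Q_i\ge S\mid i\text{ unseen})\ge1/2$ for every $i$. With probability at least $1/7$,
$$\mu\sum_iQ_i\ge\frac S{16}\min\{1,N/m\}.$$

*Proof.* Each index is unseen with probability at least $1-m\mu\ge1/2$. The fraction $Y\in[0,1]$ of indices with $Q_i\ge S$ therefore has mean at least $1/4$, so $\mathbb P(Y\ge1/8)\ge1/7$. Finally, $\mu N\ge\frac12\min\{1,N/m\}$. ∎

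### C.3 Proof

We use (C.2) with policies $(Aw,Bz)$, all of which are IGS by Proposition C.1. The matrices are diagonal, so (4.1) holds with $L=8$ whenever each diagonal entry is 8-Lipschitz in $\theta$. This is the case in (a), (b) and (c) below. Throughout, $\sigma$ is uniform on $\{\pm1\}^N$, and $\mathbf e_i$ denotes a standard basis vector.

**Item (a).** Apply Proposition C.2 with $l=q$ and $\eta=1/4$, so that $N=q$. Take
$$k=N,\qquad\iota=0,\qquad A=0,\qquad B=\operatorname{diag}F(\theta),\qquad\xi^{(i)}=(0,\mathbf e_i,0).$$
The expert has $B=\operatorname{diag}\sigma$. From $\xi^{(i)}$, the state $z_t$ is a multiple of $\mathbf e_i$ that does not depend on the inputs. Put $S=\sum_{t<T}\|z_t\|$. Then $S=1$ if $p<1$, and $S=\sum_{t=1}^Tt^{-1/p}$ if $p\ge1$. In both cases $S\gtrsim H_T$.

Let $v_t$ be the inputs of the learned controller from $\xi^{(i)}$, and put
$$Q_i=\mathbb E\sum_{t<T}\|v_t-\sigma_iz_t\|,$$
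with the expectation over test-time randomness only. Since $y_{t+1}=v_t$, both $\mathsf{Loss}$ and $\mathsf{Disc}$ are at least $\mu\sum_iQ_i$.

If $i$ is unseen, the $i$th coordinate of $z$ is zero throughout training. The sign $\sigma_i$ is then uniform given the learned controller. The two possible values of $Q_i$ sum to at least $2S$, so Proposition C.3 applies and proves (a).

For the convex version, use $F_i(\theta)=\sin(2\sqrt q\,\theta_i)$ instead. This maps the unit ball onto $[-1,1]^q$, so $\Pi$ is convex and $L_\Delta=2$. The argument is unchanged.

If $p<1$ or $T=1$, then $\lambda_T=1$, and (b) and (c) follow from (a). Assume from now on that $p\ge1$ and $T\ge2$. Apply Proposition C.2 with
$$l=q-1,\qquad\eta=\tfrac14T^{-1/(2p)},$$
so that $N$ is of order $q\log(eT)$. Write $\theta=(\vartheta,\theta_q)$ and take $\iota=1$.

Suppose $z_0=0$, $\|u_0\|\ge\eta$, and $u_t=0$ for $t\ge1$. Then (C.1) gives
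$$\sum_{t=1}^{T-1}\|z_t\|\ge S:=\sum_{t=1}^{T-1}\big(4^p\sqrt T+t\big)^{-1/p}\gtrsim H_T.\tag{C.4}$$
For $p>1$, the last step holds because each term is at least $((4^p+1)T)^{-1/p}$. For $p=1$, it holds because
$$S\ge\log\frac{4\sqrt T+T}{4\sqrt T+1}\gtrsim\log(eT).$$

**Item (b).** Take
$$k=N,\qquad A=\eta\operatorname{diag}F(\vartheta),\qquad B=0,\qquad\xi^{(i)}=(\mathbf e_i,0,0).$$
The expert has $F(\vartheta)=\sigma$. Inputs cannot affect $w$, so training reveals nothing about $\sigma_i$ when $i$ is unseen.

From $\xi^{(i)}$, the expert has $z_t=\sigma_iG^t(\eta\mathbf e_i)$ for $t\ge1$. Let $Q_i$ be the learned controller's expected discrepancy from $\xi^{(i)}$. By (C.4) and the triangle inequality, the values of $Q_i$ for $\sigma_i=\pm1$ sum to at least $2S$. Proposition C.3 proves (b).

**Item (c).** Take $k=2N$, with basis vectors $\mathbf e_{i,+}$ and $\mathbf e_{i,-}$, and put
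$$A\mathbf e_{i,\pm}=\eta\,\big(1\pm F_i(2\vartheta)\big)\,\mathbf e_{i,\pm},\qquad B=\theta_qI,\qquad\xi^{(i)}=(\mathbf e_{i,\sigma_i},0,0).$$
Let $\tau$ be an independent uniform sign. The expert has $F(2\vartheta)=-\sigma$ with $\|\vartheta\|\le1/2$, and $\theta_q=\tau/2$. Its parameter lies in the unit ball.

The expert plays zero throughout every demonstration. The data are therefore independent of $\tau$ and reveal nothing about the signs at unseen indices.

Let $(\hat\vartheta,\hat\theta_q)$ be the parameter returned by a proper offline learner. Let $Q_i=\sum_{t<T}\|z_t\|$ along its trajectory from $\xi^{(i)}$. Given that $i$ is unseen, we have $\sigma_iF_i(2\hat\vartheta)\ge0$ with probability at least $1/2$. In that case $\|u_0\|\ge\eta$, and (C.4) gives $Q_i\ge S$. Thus Proposition C.3 applies.

The $v$ component of the loss gives
$$\mathsf{Loss}\ge|\hat\theta_q-\tau/2|\cdot\mu\sum_iQ_i.$$
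The sign $\tau$ is independent of $(\hat\theta_q,Q_1,\dots,Q_N)$. Conditionally on these variables, the first factor is at least $1/2$ with probability at least $1/2$. Hence, with probability at least $1/14$,
$$\mathsf{Loss}\ge\frac S{32}\min\{1,N/m\},$$
which proves (c). ∎

**Remark C.4 (One interactive episode).** In the instances for (c), an interactive learner can play any $u_0\ne0$ and read the expert's $\theta_q$ from its action at time 1. Any member of $\Pi$ with this $\theta_q$ disagrees with the expert only at time 0, by at most $2\eta\|w_0\|$. Its loss is at most $2\eta\mu N\le\eta N/m\le q/m$. This separation concerns proper learners only, since the zero controller, which lies outside $\Pi$, also does well.

**Remark C.5 (The remaining cases).** The proof of (a) also shows that $H_T$ is optimal in the cases that Theorem 4.5 leaves out.

If $\alpha_0<1$, take $X$ to be the unit ball. Inequality (C.3) holds for every $\alpha_0>0$ (with $c_1=2^{\alpha_0-a}$ when $G=0$). Since $\iota=0$ and $r_0\le2$, it telescopes from $t=0$ with no input terms. Also $\phi(\|\Delta_0\|)\lesssim\|\Delta_0\|^{\alpha_0}$ on $X$, so the policies are IGS.

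If $p=a>1$ and $T\ge2$, take $X=\{0,\xi^{(1)},\dots,\xi^{(q)}\}$. Define $G(\mathbf e_i)=T^{-1/a}\mathbf e_i$, and $G(z)=(1-1/T)z$ elsewhere. From each $\xi^{(i)}$,
$$\sum_{t\ge0}\|z_t\|^a\le2,\qquad\sum_{t<T}\|z_t\|\ge\tfrac12T^{1-1/a}.$$
Distinct points of $X$ are at distance at least one, so the first bound and the last step of Proposition C.1 give IGS with constants independent of $T$. The second bound gives $S\gtrsim H_T$.
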